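# Minimum Error Entropy Estimation beyond Uniform Domination: A Criterion by Volumes of Unions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen and Principe proved that a shift which makes the conditional densities uniformly dominated is a minimum error entropy (MEE) estimator. Their hypothesis forces all level sets of the shifted densities to be nested. We replace it by a weaker one: no finite union of level sets can be made smaller by translating its members. For a given family of level sets, this condition is necessary and sufficient for the shift to minimize the Rényi error entropies of all orders in $(0,2]$, Shannon's included, in every model built from the family. The endpoint $2$ cannot be raised. Optimality holds at every order if any two level sets overlap maximally and two of any three are nested, and these conditions may be checked on lower-dimensional sections. In particular, the conditional center is optimal whenever each centered conditional density is a nonincreasing function of one of two arbitrary norms. In every dimension $n\ge2$, a generic triple of smooth norms admits a model in which the center does not minimize the Shannon entropy. In the plane, the center is optimal for all unimodal elliptical models with a given set of shape matrices exactly when these matrices are simultaneously diagonalizable by congruence.

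**Keywords:** minimum error entropy estimation; Rényi entropy; level sets; Boolean model

**MSC Codes:** 62B10, 94A17, 52A40

## 1. Introduction

The minimum error entropy (MEE) criterion judges an estimator by the entropy of its error. It goes back to Weidemann and Stear [1] and is a basic tool of information theoretic learning [2]. Let $X\in\mathbb R^n$ be the unknown and $Y\in\mathbb R^m$ the observation. Write $F$ for the distribution of $Y$, and $p(x|y)$ for a jointly measurable conditional probability density function (PDF). For a measurable estimator $g$, the error $X-g(Y)$ has PDF

$$p^g(x)=\int p(x+g(y)\,|\,y)\,dF(y). \tag{1}$$

Its Shannon and Rényi entropies are

$$H(g)=H_1(g)=-\int p^g\log p^g\,dx,\qquad H_\alpha(g)=\frac1{1-\alpha}\log\int (p^g)^\alpha\,dx\quad(\alpha>0,\ \alpha\ne1). \tag{2}$$

Infinite values are allowed. Inequalities for $H$ are asserted whenever both sides exist, meaning that the positive or the negative part of each integrand is integrable. An MEE estimator is a minimizer of $H$.

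Explicit minimizers are known under structural assumptions. Janžura, Koski and Otáhal [3] treated symmetric unimodal conditional PDFs with finitely many values of $Y$, and Otáhal [4] gave a multidimensional version. Chen and Geman [5] allowed arbitrary $Y$, for unimodal PDFs that are rotation invariant about their centers. Chen and Principe [6, Theorem 1] removed symmetry and unimodality: if the conditional PDFs are *generalized uniformly dominated* (GUD), their *dominant alignment* minimizes $H$. Chen, Wang, Zheng and Principe [7] extended the theorem of [5] to Rényi entropies. In [5–7] the aligned level sets are all nested, which excludes even two Gaussian PDFs with non-proportional covariances. On the negative side, Fan, Hu, Wu and Zhou [8] showed that under heteroskedastic noise an MEE estimator need not recover the regression function.

A related literature concerns the Kneser–Poulsen conjecture. Aishwarya, Alam, Li, Myroshnychenko and Zatarain-Vera [9] observed that entropy inequalities for independent sums give inequalities for volumes of unions as $\alpha\to0$. They also proved entropy comparisons for log-concave sums by coordinatewise symmetrization. Aishwarya and Li [10,11] developed the Gaussian case. We use the limit $\alpha\to0$ for necessity. Our sufficiency proof goes the other way, from unions to entropy.

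This paper makes three contributions. First, we replace GUD by a condition on unions of level sets, which is necessary and sufficient for optimality at all orders in $(0,2]$ over a class of models. Second, we verify it for broad classes that are not GUD, some with no symmetry at all. Third, we show that "two shapes" is the exact limit for general norm-contoured PDFs in dimension at least two. Section 2 contains the criterion and the sufficient conditions, Section 3 the sharpness results, and Section 4 concludes.

## 2. MEE Estimator for Conditional Distributions with Tight Level Sets

Let $\lambda$ denote Lebesgue measure. Inclusions between sets are understood up to null sets. Two sets are *nested* if one contains the other.

**Definition 1:** For Borel sets of finite measure and an integer $k\ge1$, put

$$C_k(K_1,\dots,K_N)=\int\min\Big(k,\sum_{i=1}^N\mathbf 1_{K_i}(x)\Big)dx .$$

A family $\mathcal K$ of such sets is *$k$-tight* if

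$$C_k(K_1+z_1,\dots,K_N+z_N)\ge C_k(K_1,\dots,K_N) \tag{3}$$

for all $K_1,\dots,K_N\in\mathcal K$, repetitions allowed, and all vectors $z_i$. It is *tight* if it is $1$-tight, that is, if always $\lambda(\bigcup_i(K_i+z_i))\ge\lambda(\bigcup_iK_i)$. It is *completely tight* if it is $k$-tight for every $k$. Null sets are regarded as members of every family.

**Definition 2:** For $\omega=(y,a)$ with $a>0$, the level set of an estimator $g$ is

$$L^g(\omega)=\{x:\ p(x+g(y)\,|\,y)>a\}.$$

A *$\mathcal K$-model* consists of a joint law of $(X,Y)$ and an estimator $\pi$, called its *alignment*, such that $L^\pi(y,a)\in\mathcal K$ for $F$-almost every $y$ and all $a>0$. We write $\nu$ for the measure $dF(y)\,da$.

**Remark 1:** The GUD hypothesis of [6] says that for each $\varepsilon\ge0$ there is one set $D_\varepsilon$ of volume $\varepsilon$ which maximizes $\int_D p(x+\pi(y)|y)\,dx$ among sets $D$ of that volume, for all $y$ at once. Let $K=L^\pi(y,a)$ and $\varepsilon\ge\lambda(K)$. Then $K\subset D_\varepsilon$, since otherwise exchanging $K\setminus D_\varepsilon$ for a part of $D_\varepsilon\setminus K$ of equal volume would increase the integral. In particular $K=D_{\lambda(K)}$, and any two level sets are nested. Such a family is completely tight by Theorem 2 below. Hence Theorem 1 contains the optimality theorems of [5–7].

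**Theorem 1:** *Let $\mathcal K$ be a family of Borel subsets of $\mathbb R^n$ of finite measure.*

*(a) $\mathcal K$ is tight if and only if, in every $\mathcal K$-model,*

$$H_\alpha(\pi)\le H_\alpha(g)\quad\text{for all } g\text{ and all }\alpha\in(0,2]. \tag{4}$$

*(b) $\mathcal K$ is completely tight if and only if, in every $\mathcal K$-model,*

$$\int\min(p^\pi,c)\,dx\le\int\min(p^g,c)\,dx\quad\text{for all } g\text{ and all }c>0. \tag{5}$$

*In that case (4) holds for all $\alpha\in(0,\infty)$.*

*(c) Let $\mathcal K$ be tight, and take a $\mathcal K$-model with $H(\pi)$ finite. Then $g$ is an MEE estimator if and only if, for every $N$,*

$$\lambda\Big(\bigcup_{i=1}^NL^g(\omega_i)\Big)=\lambda\Big(\bigcup_{i=1}^NL^\pi(\omega_i)\Big)\quad\text{for }\nu^{\otimes N}\text{-almost all }(\omega_1,\dots,\omega_N). \tag{6}$$

*(d) If the alignment minimizes the Shannon entropy in every $\mathcal K$-model, then no finite union of members of $\mathcal K$ can be made smaller by translating one member.*

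**Proof of Theorem 1:** We sample the level sets at random. For $s>0$, let $\Pi_s$ be a Poisson process with intensity $s\nu$. Almost surely it has finitely many points with $a\le j$, for each $j$. Put

$$M_s^g(x)=\#\{\omega\in\Pi_s:\ x\in L^g(\omega)\},\qquad U_s^g=\bigcup_{\omega\in\Pi_s}L^g(\omega),\qquad W_g(s)=E\,\lambda(U_s^g).$$

By (1), $\nu\{\omega:x\in L^g(\omega)\}=p^g(x)$. So $M_s^g(x)$ is Poisson with mean $sp^g(x)$, and

$$W_g(s)=\int\big(1-e^{-sp^g(x)}\big)dx\le s. \tag{7}$$

This is the usual coverage formula for a Boolean model [12]. We combine it with the classical Bernstein representations of powers [13].

**Proposition 1:** *There are constants $\kappa$ and $c_\alpha>0$ such that, for every $g$,*

$$H(g)=\int_1^\infty W_g(s)\frac{ds}{s^2}-\int_0^1\big(s-W_g(s)\big)\frac{ds}{s^2}-\kappa, \tag{8}$$

*where either side exists if and only if the other does, and*

$$\int(p^g)^\alpha dx=\begin{cases}c_\alpha\int_0^\infty W_g(s)\,s^{-1-\alpha}\,ds,&0<\alpha<1,\\[2pt] c_\alpha\int_0^\infty\big(s-W_g(s)\big)s^{-1-\alpha}\,ds,&1<\alpha<2,\\[2pt] \lim_{s\downarrow0}2\big(s-W_g(s)\big)/s^2,&\alpha=2.\end{cases} \tag{9}$$

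**Proof of Proposition 1:** For $u\ge0$ define the nonnegative functions

$$\Phi_+(u)=\int_1^\infty(1-e^{-su})\frac{ds}{s^2},\qquad \Phi_-(u)=\int_0^1(su-1+e^{-su})\frac{ds}{s^2}.$$

The substitution $r=su$ gives

$$\Phi_+(u)-\Phi_-(u)=u\int_0^\infty\big(1-e^{-r}-r\mathbf 1_{\{r\le u\}}\big)\frac{dr}{r^2}=\kappa u-u\log u .$$

Also $\Phi_-(u)\le u$ for $u\le1$, and $\Phi_+(u)\le u$ for $u\ge1$. Thus $\Phi_+$ and $\Phi_-$ differ from the positive and negative parts of $-u\log u$ by $O(u)$. Setting $u=p^g(x)$ and applying Tonelli's theorem to each function proves (8).

The same substitution shows that $\int_0^\infty(1-e^{-su})s^{-1-\alpha}ds$ for $0<\alpha<1$, and $\int_0^\infty(su-1+e^{-su})s^{-1-\alpha}ds$ for $1<\alpha<2$, are positive finite multiples of $u^\alpha$. Finally,

$$\frac{2(su-1+e^{-su})}{s^2}=2u^2\int_0^1(1-r)e^{-sur}\,dr$$

increases to $u^2$ as $s\downarrow0$. Integration in $x$ gives (9).

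Q.E.D. (Proposition 1)

The sets $L^g(y,a)=L^\pi(y,a)+\pi(y)-g(y)$ are translates of the aligned level sets. If $\mathcal K$ is $k$-tight, apply (3) to the points of $\Pi_s$ with $a\le j$ and let $j\to\infty$. Monotone convergence gives

$$\int\min(k,M_s^g)\,dx\ge\int\min(k,M_s^\pi)\,dx\quad\text{almost surely}. \tag{10}$$

*Part (a).* With $k=1$, (10) gives $W_g\ge W_\pi$, and Proposition 1 gives (4).

Conversely, take $K_1,\dots,K_N\in\mathcal K$, which we may assume to have positive measure. Let $Y$ be uniform on $\{1,\dots,N\}$, and let $X$ given $Y=i$ be uniform on $K_i$. Put $\pi=0$ and $g(i)=-z_i$. Both error PDFs take finitely many values. As $\alpha\to0$, their Rényi entropies tend to $\log\lambda(\bigcup K_i)$ and $\log\lambda(\bigcup(K_i+z_i))$, respectively. So (4) implies tightness.

*Part (b).* The mean and variance of the Poisson law give

$$E\int|M_s^g/s-p^g|\,dx\le\int\min\big(2p^g,\sqrt{p^g/s}\big)\,dx\longrightarrow0\qquad(s\to\infty),$$

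and likewise for $\pi$. Take $k=\lceil cs\rceil$ in (10), divide by $s$, take expectations and let $s\to\infty$. This proves (5). Orders $\alpha\le2$ are covered by (a). For $\alpha>2$, use (5) and

$$u^\alpha=\alpha(\alpha-1)\int_0^\infty\big(u-\min(u,c)\big)c^{\alpha-2}\,dc .$$

For the converse, use the finite model from (a) with $P(Y=i)=\lambda(K_i)/S$, where $S=\sum_i\lambda(K_i)$. Then (5) with $c=k/S$ is (3).

*Part (c).* Since $H(\pi)$ is finite and $W_g\ge W_\pi$, formula (8) shows that $H(g)$ exists and that

$$H(g)-H(\pi)=\int_0^\infty E\big[\lambda(U_s^g)-\lambda(U_s^\pi)\big]\frac{ds}{s^2}. \tag{11}$$

The difference in brackets is almost surely nonnegative. Given their number, the points of $\Pi_s$ with $a\le j$ are independent, with law proportional to the restriction of $\nu$. So (6) makes the difference vanish almost surely, and then $H(g)=H(\pi)$.

Suppose instead that (6) fails for some $N$, and fix any $s>0$. By tightness there are $\eta>0$ and $j$ such that, on a set $G\subset\{a\le j\}^N$ of positive measure, the left side of (6) exceeds the right side by more than $\eta$. Since $\int\lambda(L^\pi)\,d\nu=1$, we can enlarge $j$ so that $s\int_{a>j}\lambda(L^\pi)\,d\nu<\eta$. Consider two independent events:

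- $\Pi_s$ has exactly $N$ points with $a\le j$, and in some order they form a tuple in $G$;
- the level sets of the other points have total volume less than $\eta$.

Both have positive probability, the second by Markov's inequality. On their intersection, $\lambda(U^g_s)>\lambda(U^\pi_s)$. Thus the integrand in (11) is positive for every $s$, and $H(g)>H(\pi)$.

*Part (d).* Let $K_0,\dots,K_N\in\mathcal K$ have positive measure, with $N\ge1$, and put $U=K_1\cup\dots\cup K_N$. Let $X$ given $Y=i$ be uniform on $K_i$. Give the value $0$ probability $\varepsilon$ and each other value probability $(1-\varepsilon)/N$. Let $g_z(0)=-z$ and $g_z(i)=0$ for $i\ge1$. Then

$$p^{g_z}=(1-\varepsilon)f+\varepsilon\,\mathbf 1_{K_0+z}/\lambda(K_0),$$

where $f$ vanishes off $U$ and takes finitely many positive values on $U$. Integrating over $U$ and its complement separately gives

$$H(g_z)=-\int f\log f\,dx+\frac{\lambda((K_0+z)\setminus U)}{\lambda(K_0)}\,\varepsilon\log\frac1\varepsilon+O(\varepsilon). \tag{12}$$

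If $z=0$ is optimal for all small $\varepsilon$, then $\lambda((K_0+z)\setminus U)\ge\lambda(K_0\setminus U)$ for every $z$.

Q.E.D. (Theorem 1)

**Remark 2:** Under GUD with $H(\pi)$ finite, part (c) says that the MEE estimators are exactly those that keep almost every pair of level sets nested. This explains the interval of minimizers in [6, Example 4].

To apply Theorem 1 we need ways to verify tightness. Call $K$ and $L$ *matched* if $\lambda(K\cap(L+z))\le\lambda(K\cap L)$ for all $z$. Nested sets are matched. So are any two bounded convex sets symmetric about the origin, by Anderson's inequality [14]. By part (d), pairwise matching is necessary for Shannon optimality in all $\mathcal K$-models. Two bounded intervals are matched only if they are nested, so for families of intervals on the line the nesting required by GUD cannot be weakened. In general it can.

**Theorem 2:** *(a) Suppose that any two members of $\mathcal K$ are matched.*

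- *(i) If, among any three members whose intersection has positive measure, two are nested, then $\mathcal K$ is tight.*
- *(ii) If, among any three members, two are nested, then $\mathcal K$ is completely tight.*

*(b) Let $E_1,\dots,E_r$ be nonzero subspaces that span $\mathbb R^n$, and let $\mathcal K_l$ be a $k$-tight family in $E_l$. Suppose that for every $K\in\mathcal K$ and every $l$, the section $\{u\in E_l:u+w\in K\}$ belongs to $\mathcal K_l$ for almost every $w\in E_l^\perp$. Then $\mathcal K$ is $k$-tight.*

**Proof of Theorem 2:** *Part (a)(i).* From a finite subfamily, successively discard any set contained in another. This preserves the aligned union and cannot enlarge a translated union. No two remaining sets are nested, so their triple intersections are null. Bonferroni's inequality and matching give

$$\lambda\Big(\bigcup_i(K_i+z_i)\Big)\ge\sum_i\lambda(K_i)-\sum_{i<j}\lambda\big((K_i+z_i)\cap(K_j+z_j)\big)\ge\sum_i\lambda(K_i)-\sum_{i<j}\lambda(K_i\cap K_j).$$

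The last expression equals $\lambda(\bigcup_iK_i)$.

*Part (a)(ii).* Order a finite subfamily by inclusion, breaking ties by index. Dilworth's theorem [15] says that a finite partially ordered set with no three pairwise incomparable elements can be partitioned into two chains. Write these as $A_1\supset A_2\supset\cdots$ and $B_1\supset B_2\supset\cdots$, padded with empty sets.

Suppose a point lies in exactly $a$ sets of the first chain and $b$ sets of the second. Apart from a null set of points, it then lies in $A_j\cup B_{k+1-j}$ exactly when $j\le a$ or $j\ge k+1-b$. There are $\min(k,a+b)$ such indices $j\in\{1,\dots,k\}$. Therefore

$$C_k(K_1,\dots,K_N)=\sum_{j=1}^k\lambda(A_j\cup B_{k+1-j}). \tag{13}$$

Denote the translated sets by primes. The $k$ pairs in (13) use each member of the list at most once. Hence, at every point,

$$\sum_{j=1}^k\mathbf 1_{A_j'\cup B_{k+1-j}'}\le\min\Big(k,\sum_i\mathbf 1_{K_i'}\Big).$$

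Matching gives $\lambda(A_j'\cup B'_{k+1-j})\ge\lambda(A_j\cup B_{k+1-j})$. Integrating and comparing with (13) proves (3).

*Part (b).* We use the scheme of repeated symmetrization along fibers, as in [16] and [9]. Fix $K_1,\dots,K_N$, and write $C(z_1,\dots,z_N)$ for the left side of (3). Let $P_l$ be the orthogonal projection onto $E_l^\perp$.

For almost every $w\in E_l^\perp$, the sections at $w$ of the sets $K_i+P_lz_i$ all belong to $\mathcal K_l$. The sections of $K_i+z_i$ at $w$ are their translates by $z_i-P_lz_i\in E_l$. By $k$-tightness of $\mathcal K_l$ and Fubini's theorem,

$$C(z_1,\dots,z_N)\ge C(P_lz_1,\dots,P_lz_N).$$

Put $T=P_r\cdots P_1$. If $|Tz|=|z|$, then every $P_l$ fixes $z$, so $z$ is orthogonal to every $E_l$ and $z=0$. Thus $\|T\|<1$. Translation is continuous in $L^1$, so $C$ is continuous, and

$$C(z_1,\dots,z_N)\ge\lim_{j\to\infty}C(T^jz_1,\dots,T^jz_N)=C(0,\dots,0).$$

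Q.E.D. (Theorem 2)

**Example 1:** Fix any two norms $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$ on $\mathbb R^n$. Suppose that

$$p(x|y)=\varphi_y\big(\|x-\mu(y)\|_{(\sigma(y))}\big),\qquad\sigma(y)\in\{1,2\},$$

where each $\varphi_y$ is nonincreasing and may depend on $y$ arbitrarily. The level sets of $\mu$ are centered balls, so they are matched. Among any three, two belong to the same norm and are nested. Hence $\mu$ minimizes $H_\alpha$ for every $\alpha>0$.

For instance, the noise may be Gaussian with covariance $s_y^2\Sigma$ for some observations, and have independent Laplace coordinates of scale $b_y$ for the others. For $n\ge2$ this family is not GUD. The same proof applies to the union of any two uniformly dominated families whose level sets are convex and symmetric about the origin.

**Example 2:** Suppose that each $p(x+\pi(y)|y)$ vanishes outside $[0,\infty)^n$ and is nonincreasing in each coordinate on that orthant. Sections of its level sets parallel to an axis are intervals starting at $0$, so they are nested. By Theorem 2(b), the corner $\pi(y)$ minimizes $H_\alpha$ for every $\alpha>0$.

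No symmetry or convexity of the level sets is assumed. The class includes independent exponential errors whose $n$ rates are arbitrary functions of $y$. It also includes the uniform PDFs on $[0,1]\times[0,2]$ and $[0,2]\times[0,1]$, which no translation makes nested.

## 3. Limits of Optimality of the Alignment and of the Conditional Center

We first show that the range of orders in Theorem 1(a) is the largest possible.

**Example 3:** Take three planar strips of width $1$, in distinct directions and with no common point. Cut from them rectangles $K_1,K_2,K_3$ of a common length $\ell$. Choose $\ell$ so large that each pairwise intersection is the full parallelogram in which the two strips meet, both in this position and when the three rectangles are centered at the origin.

The area of this parallelogram does not change when the strips are translated. So the rectangles are matched, and they form a tight family by Theorem 2(a)(i). If $X$ given $Y=i$ is uniform on $K_i$, then $\pi=0$ is an MEE estimator for every distribution of $Y$.

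Let $Y$ be uniform and let $\mu$ be the conditional mean. The error PDFs of $\pi$ and $\mu$ are $M^\pi/(3\ell)$ and $M^\mu/(3\ell)$, where $M^\pi$ and $M^\mu$ count the covering rectangles in the original and centered positions. The pairwise overlaps agree, while the centered rectangles have a triple intersection of area $t>0$. For any $\psi$ with $\psi(0)=0$, inclusion–exclusion gives

$$\int\psi(M^\mu)\,dx-\int\psi(M^\pi)\,dx=t\,\big(\psi(3)-3\psi(2)+3\psi(1)\big). \tag{14}$$

For $\psi(u)=u^\alpha$ with $\alpha>2$, the third difference on the right is positive because $\psi'''>0$. Hence $H_\alpha(\mu)<H_\alpha(\pi)$ for every $\alpha>2$. For $\psi(u)=u\log u$, (14) gives

$$H(\mu)-H(\pi)=\frac t{3\ell}\log\frac{64}{27}>0 .$$

Thus Theorem 1 identifies an MEE estimator here which is strictly better than the conditional mean, although all conditional PDFs are symmetric and log-concave.

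The failure of the center does not depend on long thin sets. Given a set $\mathcal N$ of norms, call a model an *$\mathcal N$-model* if $p(x|y)=\varphi_y(\|x-\mu(y)\|_y)$ with $\|\cdot\|_y\in\mathcal N$ and $\varphi_y$ nonincreasing. Call a norm *smooth* if its square is $C^2$ with positive definite Hessian off the origin. Smooth norms carry the $C^2$ topology of their squares on the unit sphere. A *Euclidean* norm has the form $(x^TQx)^{1/2}$ with $Q$ positive definite.

**Theorem 3:** *(a) If $\mathcal N$ has at most two elements, then $\mu$ minimizes $H_\alpha$ for all $\alpha>0$ in every $\mathcal N$-model. The same holds if $\mathcal N$ consists of Euclidean norms whose matrices are simultaneously diagonalizable by congruence.*

*(b) Let $n\ge2$. For an open dense set of triples $\mathcal N$ of smooth norms, there is an $\mathcal N$-model in which $\mu$ is not an MEE estimator. The same is true within the space of triples of Euclidean norms.*

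*(c) Let $n=2$, and let $\mathcal N$ be any set of Euclidean norms. Then $\mu$ is an MEE estimator in every $\mathcal N$-model if and only if the matrices are simultaneously diagonalizable by congruence.*

**Proof of Theorem 3:** The first assertion of (a) is Example 1. For the second, note that invertible linear maps preserve $k$-tightness, so we may take the matrices to be diagonal. Sections of the level sets parallel to an axis are then symmetric intervals, and Theorem 2(b) applies. Parts (b) and (c) rest on the following lemma.

**Lemma 1:** *Let $q_0,q_1,q_2$ be the squares of smooth norms. Assume that*

1. *on the unit sphere, $q_0/(q_1+q_2)$ attains its minimum only at $\pm v$, and this minimum is nondegenerate;*
2. *$\nabla q_1(v)$ and $\nabla q_2(v)$ are linearly independent.*

*Then there are centered open balls $K_0,K_1,K_2$ of the three norms, and a vector $z$, such that*

$$K_0+z\subset K_1\cup K_2\qquad\text{and}\qquad\lambda\big(K_0\setminus(K_1\cup K_2)\big)>0 .$$

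**Proof of Lemma 1:** Multiply each $q_i$ by a constant so that $q_i(v)=1$. By assumption 1 and homogeneity,

$$q_0=\theta_1q_1+\theta_2q_2+R,\qquad R(x)\ge\rho\,\operatorname{dist}(x,\mathbb Rv)^2, \tag{15}$$

where $\theta_1,\theta_2,\rho>0$, $R(v)=0$ and $\theta_1+\theta_2=1$. Put

$$K_i=\{q_i<1\}\quad(i=1,2),\qquad Z=\mathbb R^n\setminus(K_1\cup K_2).$$

By (15), $q_0\ge1$ on $Z$, with equality only at $\pm v$.

Let $D=q_1-q_2$, let $\Gamma$ be the Hessian of $q_0$ at $v$, and put $\tau=\Gamma^{-1}\nabla D(v)$. Assumption 2 gives $\tau\ne0$. Euler's identities give

$$\tau\cdot\nabla q_0(v)=\tau^T\Gamma v=\nabla D(v)\cdot v=2D(v)=0. \tag{16}$$

We claim that $q_0(x-t\tau)>1$ on $Z$ for all sufficiently small $t\ne0$. If not, there is a sequence of pairs $(x,t)$ with $x\in Z$, $0\ne t\to0$ and $q_0(x-t\tau)\le1$. The points $x$ are bounded, and their only possible limit points are $\pm v$. Passing to a subsequence and replacing $(x,t)$ by $(-x,-t)$ if necessary, we may assume that $h=x-v\to0$. Put

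$$\gamma=q_0(x)-1=\theta_1(q_1(x)-1)+\theta_2(q_2(x)-1)+R(x).$$

All three terms are nonnegative, and $\gamma\to0$. Hence

$$D(x)=O(\gamma),\qquad q_1(x)-1=O(\gamma),\qquad\operatorname{dist}(x,\mathbb Rv)=O(\sqrt\gamma).$$

Write $x=\beta v+\xi$ with $\xi\perp v$. Then $\beta>0$ eventually, and the triangle inequality gives $|q_1(x)^{1/2}-\beta|=O(|\xi|)$. So $|h|=O(\sqrt\gamma)$. It follows that $\nabla D(v)\cdot h=D(x)+O(|h|^2)=O(\gamma)$. By (16),

$$\tau\cdot\nabla q_0(x)=\tau^T\Gamma h+o(|h|)=\nabla D(v)\cdot h+o(|h|)=O(\gamma)+o(\sqrt\gamma).$$

Taylor's formula at $x$, together with $2|t|\sqrt\gamma\le t^2+\gamma$, now gives

$$q_0(x-t\tau)-1=\gam\!ma\,(1+o(1))+t^2\big(\tfrac12\tau^T\Gamma\tau+o(1)\big).$$

The right side is eventually positive. This contradiction proves the claim.

Fix such a $t$ and put $z=t\tau$. The function $q_0(x-z)$ attains its minimum on the closed set $Z$, and this minimum is $1+\eta$ with $\eta>0$. Set $K_0=\{q_0<1+\eta\}$. Then $K_0+z$ misses $Z$. On the other hand, for small $\delta>0$ the point $(1+\delta)v$ is interior to both $K_0$ and $Z$.

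Q.E.D. (Lemma 1)

Take the uniform PDFs on these three balls. By (12), if $K_0$ has sufficiently small probability, shifting it by $z$ strictly lowers the Shannon entropy. It remains to decide when the lemma applies.

*Part (b).* A nondegenerate minimum that is unique up to sign persists, and moves continuously, under small even $C^2$ perturbations. So the two assumptions together define an open set of triples.

For density, start from any triple and choose a minimizer $v$ of the ratio. Adding $\varepsilon\operatorname{dist}(x,\mathbb Rv)^2$ to $q_0$ secures assumption 1. If assumption 2 fails, choose a nonzero $w\perp v$, add $\varepsilon(x\cdot v)(x\cdot w)$ to $q_1$, and subtract the same form from $q_2$. The sum $q_1+q_2$ is unchanged. The two gradients at $v$ were positive multiples of one vector not parallel to $w$. They change by $\varepsilon w$ and $-\varepsilon w$, so they become independent. For small $\varepsilon>0$ the perturbed functions are still squares of smooth norms. All the perturbations are quadratic forms, so the argument also works among Euclidean norms.

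*Part (c).* Sufficiency is in (a). Any two positive definite matrices are simultaneously diagonalizable by congruence, and then so is their span. If the given set is not, it therefore contains linearly independent matrices $Q_0,Q_1,Q_2$.

Since $Q_0$ is not proportional to $Q_1+Q_2$, its two eigenvalues relative to $Q_1+Q_2$ are distinct. So assumption 1 holds, and $Q_0v$ is parallel to $(Q_1+Q_2)v$. If $Q_1v$ and $Q_2v$ were parallel, all three vectors $Q_iv$ would be parallel. A nonzero vector orthogonal to them would form, with $v$, a basis diagonalizing all three matrices. Three diagonal $2\times2$ matrices are linearly dependent, a contradiction. Hence assumption 2 holds as well.

Q.E.D. (Theorem 3)

## 4. Conclusion

The nesting of level sets required by generalized uniform domination can be replaced by minimality of their finite unions. Over all models with a given family of level sets, this condition is equivalent to optimality at all Rényi orders in $(0,2]$, and it does not suffice at any higher order. It yields explicit MEE estimators for models with two arbitrary norm shapes and for monotone PDFs on an orthant. In dimension at least two, three generic smooth shapes already admit a model in which the conditional center is not optimal.

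For the Shannon entropy alone, we have shown that minimality under simultaneous translations is sufficient, and that minimality under the translation of a single set is necessary. We have not proved an equivalence for arbitrary families in that setting. For planar elliptical models, Theorem 3(c) gives one.
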